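# Accelerated Gradient Methods with Dithered Error Compensation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error compensation lets compressed gradient descent reach an accuracy floor that depends on the resolution of the compressor but not on the number of iterations. Under acceleration the errors accumulate again, and the known guarantees for smooth convex problems reach this floor no sooner than gradient descent does. We show that this barrier is unavoidable for general bounded-error compressors, even with exact Hessians, and that dithering breaks it. With dithered rounding and $n$ heterogeneous workers, a Hessian-free method attains the expected error
$$O\big(LR^2/T^{5/4}+\sigma R/\sqrt{nT}+L\gamma^2\epsilon^2/n\big)$$
after $T$ rounds, in every dimension. Here $\epsilon$ is the compression error and $\gamma$ is the step-size of the master. On strongly convex problems, the number of rounds needed to reach the floor drops from order $\kappa$ to order $\kappa^{4/5}$, up to a logarithm. The proof shows that dithered errors never accumulate in the variance of gradient descent, and that their effect on its mean is of second order.

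## I. Introduction

Distributed gradient methods often spend more time exchanging vectors than computing them, so the vectors are compressed before transmission. The standard remedy for the resulting loss of accuracy is error compensation, in which each worker adds its last compression error to its next message [2]. This mechanism has been analyzed for compressors with bounded relative error [3], [4], [7] and with bounded absolute error [1], [5], [6].

Khirirat, Magnússon and Johansson [1] asked how much accuracy compensation recovers at a fixed resolution. For a quadratic objective and one worker, they showed that passing the stored error through the Hessian cancels all past errors. Their method then has the speed of gradient descent, and its residual is a single compression error. Lin, Kostina and Hassibi [8] obtained exact cancellation for non-quadratic objectives and for momentum methods. Their single worker, however, evaluates gradients on the uncompressed trajectory. This point is unknown to the workers when there are several of them. It is also unavailable when the gradient is measured from a decision that was actually applied.

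When gradients are taken at the actual iterates, speed and accuracy are in conflict. Accelerated methods accumulate the errors of an inexact oracle [10], and accelerated error feedback [9] pays for a weighted sum of all past errors. Treating the errors as stochastic noise [11], [12] gives the same trade-off. Quadratics are an exception, since acceleration is possible there when the noise covariance is dominated by the Hessian [13]. For general smooth convex functions, we know of no earlier dimension-free result that reaches the accuracy floor of compensated gradient descent in fewer rounds, by more than a constant factor.

The goal of this paper is to prove such a result. The table lists the rounds needed to reach the error $O(Lr^2)$ with one worker and exact gradients. Here $r=\gamma\epsilon$ is the error that one compression causes in the iterate, and $R$ is the initial distance to a minimizer.

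| Compressor | Method | Convex | Strongly convex |
|---|---|---|---|
| General | Compensated gradient descent | $O(R^2/r^2)$ | $\tilde O(\kappa)$ |
| General, even unbiased | Any, even with Hessians (Theorem 1) | $\Omega(R^2/r^2)$ | $\Omega(\kappa)$ |
| Dithered rounding | Algorithm 1 (Theorems 3 and 4) | $O((R/r)^{8/5})$ | $\tilde O(\kappa^{4/5})$ |

The last row is our main result. The middle row shows that it cannot follow from any analysis that uses only the size, unbiasedness and independence of the errors.

Several ingredients have precedents. Subtractive dither is classical [14] and has been used in distributed training [15]. Functional inequalities are propagated along gradient steps in the analysis of Langevin algorithms [16]. The fact that a Gaussian absorbs a small centered perturbation to second order appears in [18] and, for sampling, in [19]; our proof of it is close to [17]. Wrapping momentum around epochs of a slower method follows [20], [21]. The lower bound adapts the constructions of [22]–[24]. What is new is a Poincaré inequality for compensated iterates that is uniform in time without strong convexity, and its use to obtain acceleration.

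**Notation and definitions.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $W_2$ for the quadratic Wasserstein distance. The vector $Z$ is standard Gaussian in $\mathbb R^d$. A function is $L$-smooth if its gradient is $L$-Lipschitz. If it is also $\mu$-strongly convex, then $\kappa=L/\mu$. The *Poincaré constant* $C_P(X)$ of a square-integrable random vector $X$ is the smallest $c$ such that
$$\operatorname{Var}\varphi(X)\le c\,\mathbf E\|\nabla\varphi(X)\|^2$$
for all $C^1$ functions $\varphi$ with bounded gradient.

## II. Motivation and Preliminary Results

This section describes the communication model and reduces error compensation to optimization with perturbed query points.

### A. Distributed Optimization

A master and $n$ workers minimize
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d .$$
We assume that $f$ has a minimizer $x^\star$ with $\|x^0-x^\star\|\le R$, and write $f^\star=f(x^\star)$. In round $k$, worker $i$ evaluates a stochastic gradient $g_i(x^k;\xi_i^k)$ at the current iterate. It then forms a message $m_i^k$ and sends it through a compressor $Q_i^k$. The master performs the update
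$$x^{k+1}=x^k-\frac\gamma n\sum_{i=1}^nQ_i^k(m_i^k).\tag{1}$$
A *scheme* is a possibly randomized rule for forming the messages from past observations. Direct compression, classical compensation and the Hessian-aided compensation of [1] are all schemes.

**Assumption 1.** The samples $\xi_i^k$ are independent across workers and rounds, and for all $x$,
$$\mathbf E g_i(x;\xi_i^k)=\nabla f_i(x),\qquad \mathbf E\|g_i(x;\xi_i^k)-\nabla f_i(x)\|^2\le\sigma^2 .$$
For every $\xi=(\xi_1,\dots,\xi_n)$, the average $g(\cdot\,;\xi)=\frac1n\sum_i g_i(\cdot\,;\xi_i)$ is the gradient of a convex $L$-smooth function.

The assumption covers least-squares and logistic regression on finite data sets whenever the variance bound holds. With exact gradients, it says only that $f$ is convex and $L$-smooth. The local functions need not be similar to each other.

### B. Gradient Compression

**Definition 1** ([1])**.** A possibly random map $Q$ is an *$\epsilon$-compressor* if $\|Q(m)-m\|\le\epsilon$ for all $m$.

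Let $Q_\Delta$ round each coordinate to the nearest multiple of $\Delta$. *Dithered rounding* is the map
$$Q(m)=Q_\Delta(m+U)-U,\tag{2}$$
where $U$ is uniform on $[-\Delta/2,\Delta/2]^d$ and is drawn afresh for each message. The worker transmits $Q_\Delta(m+U)$, and the master obtains $U$ from shared randomness. This is an $\epsilon$-compressor with $\epsilon=\Delta\sqrt d/2$. For every input $m$, the error $Q(m)-m$ is uniform on the same cube [14].

Workers may rescale their messages, so $\gamma$ and $\epsilon$ matter only through their product. We regard this product as fixed and set
$$r=\gamma\epsilon/\sqrt n,\qquad s=r/\sqrt d .$$

### C. Error Compensation as a Perturbed Query

Suppose that the workers wish to carry out the uncompressed update
$$y^{k+1}=y^k-\frac\gamma n\sum_{i=1}^n a_i^k,\qquad y^0=x^0,$$
where worker $i$ knows $a_i^k$. Each worker starts from $e_i^0=0$, draws a fresh vector $\omega_i^k\sim N(0,\epsilon^2I/d)$ in every round, and computes
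$$m_i^k=a_i^k+e_i^k+\omega_i^k,\qquad e_i^{k+1}=a_i^k+e_i^k-Q_i^k(m_i^k).\tag{3}$$
Without $\omega_i^k$, this is classical error compensation. We call (2)–(3) *dithered error compensation*. Substituting (3) into (1) gives, by induction,
$$x^k=y^k+\zeta^k,\qquad \zeta^k=\frac\gamma n\sum_{i=1}^n e_i^k .\tag{4}$$
Compression therefore affects $y^k$ only through the points at which gradients are evaluated. Our upper bounds use only the following property of the perturbations.

**Assumption 2.** The vectors $\zeta^1,\zeta^2,\dots$ are i.i.d. and independent of the samples. Each is distributed as $\zeta=\zeta'+sZ$, where $\zeta'$ is centered, independent of $Z$, and satisfies $C_P(\zeta')\le s^2$.

Dithered error compensation satisfies Assumption 2. Indeed, $-e_i^{k+1}$ is the sum of $\omega_i^k$ and a rounding error. Given all samples, all the vectors $\omega$, and the earlier dithers, the rounding errors of round $k$ are independent and uniform on the cube. The Gaussian part of $\zeta^{k+1}$ has covariance $s^2I$. By Lemma 1 in Appendix A, the remaining part has Poincaré constant at most $\gamma^2\Delta^2/(\pi^2n)\le s^2$.

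The natural accuracy floor is of order $Lr^2$. For $f(x)=L\|x\|^2/2$, the last rounding error alone forces $\mathbf Ef(x^k)-f^\star\ge Lr^2/6$ for every scheme and every $k\ge1$.

## III. The Limits of Error Compensation with General Compressors

Consider one worker with exact gradients. A gradient taken at distance at most $r$ from the intended point is an inexact oracle in the sense of [10], with error $O(Lr^2)$. Gradient descent therefore attains $O(LR^2/T+Lr^2)$, and the fast gradient method attains $O(LR^2/T^2+TLr^2)$. Under Assumption 2, accelerated stochastic approximation [11] applied to $\mathbf Ef(\cdot+\zeta)$ attains
$$O\left(\frac{LR^2}{T^2}+\frac{LRr}{\sqrt T}+Lr^2\right).\tag{5}$$
None of these bounds reaches $O(Lr^2)$ before $T$ is of order $R^2/r^2$. The next theorem shows that for general compressors no scheme does.

**Theorem 1.** Let $n=1$, $\kappa=L/\mu\ge48(T+2)$ and $d\ge\kappa^4$. Consider any scheme that observes $x^0,\dots,x^T$, together with the restriction of $f$ to the ball of radius $r/8$ around each of them, and then outputs a point $\hat x$. There exist an $L$-smooth, $\mu$-strongly convex $f$, a point $x^0$, and independent unbiased $\epsilon$-compressors $Q^0,\dots,Q^{T-1}$ such that
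$$\mathbf Ef(\hat x)-f^\star\ge2^{-15}\frac{\kappa Lr^2}{T+2},$$
while
$$f(x^0)-f^\star\le2^{-9}\frac{\kappa Lr^2}{T+2},\qquad \|x^0-x^\star\|\le\frac{\kappa r}{16\sqrt{T+2}} .$$

*Proof.* See Appendix B. ∎

Thus, for any fixed $C$, reaching the error $CLr^2$ takes $\Omega(\kappa)$ rounds, even when the initial error is only a constant factor larger. For the convex class, take $R\ge3r\sqrt{T+2}$ and $\kappa=16R\sqrt{T+2}/r$. The theorem then gives
$$\mathbf Ef(\hat x)-f^\star\ge2^{-11}\frac{LRr}{\sqrt{T+2}},$$
which matches the middle term of (5). The scheme sees $f$ on a whole ball, so Hessians and higher derivatives do not help.

## IV. Dithered Error Compensation

We first show that dithered errors do not accumulate in the variance of gradient descent. We then use this fact to build an accelerated method.

### A. Illustrative Example: Gradient Descent

Let $a_i^k=\nabla f_i(x^k)$. By (4),
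$$y^{k+1}=y^k-\gamma\nabla f(y^k+\zeta^k).\tag{6}$$
For $\gamma=1/L$, each round can inject a variance of order $r^2$. Without strong convexity the iteration need not contract, so the usual estimate for the variance of $y^k$ grows like $kr^2$.

This estimate ignores the directions in which the noise enters. Let $H$ be the Hessian at $x^k$. The Jacobian of (6) is $-\gamma H$ with respect to the new error and $I-\gamma H$ with respect to the state. Hence new errors enter only in directions in which old errors are damped. The two Jacobians contain the same matrix, so this balance holds however quickly the Hessian varies.

**Theorem 2.** Let $f$ be convex and $L$-smooth, let $\gamma<2/L$, and let the vectors $\zeta^k$ be independent with $C_P(\zeta^k)\le c$. Then the iterates (4), (6) satisfy, for every $k$,
$$\mathbf E\|x^k-\mathbf Ex^k\|^2\le\frac{2cd}{2-\gamma L}.$$
The constant cannot be improved. For dithered error compensation with $\gamma\le1/L$, the bound is at most $4\gamma^2\epsilon^2/n$.

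*Proof.* See Appendix C. ∎

In [1], the Hessian keeps the iterates on a quadratic within one compression error of a deterministic trajectory. Theorem 2 gives a mean-square analogue for every smooth convex function and any number of workers, with no Hessian computation. The deterministic trajectory is now $\mathbf Ex^k$, which is not exactly a gradient descent trajectory. Lemmas 3 and 4 in Appendix A control this difference.

### B. Acceleration without Error Accumulation

The method runs $K$ epochs of $M$ short gradient steps, with momentum between epochs.

> **Algorithm 1.** *Input:* integers $K,M\ge1$ and a step length $\eta>0$. Let $T=KM$.
>
> Set $p_0=z_0=x^0$. For $j=0,\dots,K-1$:
>
> 1. Set $\theta_j=2/(j+2)$ and $w_0=(1-\theta_j)p_j+\theta_jz_j$.
> 2. For $t=0,\dots,M-1$, with $k=jM+t+1$, set $y^k=w_t$ and $w_{t+1}=w_t-\eta\,g(x^k;\xi^k)$.
> 3. Set $p_{j+1}=\frac1M\sum_{t=1}^Mw_t$ and $z_{j+1}=z_j-\frac{j+1}4(w_0-w_M)$.
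>
> Finally, set $y^{T+1}=p_K$. The output is the master's iterate $x^{T+1}$.

No node needs to know the sequence $y^k$. Worker $i$ runs a private copy of the recursion, with $g_i(x^k;\xi_i^k)$ in place of $g(x^k;\xi^k)$, and obtains points $y_i^k$. It applies (3) with $a_i^0=0$ and $a_i^k=(y_i^k-y_i^{k+1})/\gamma$ for $k\ge1$. The recursion is linear, so $y^k$ is the average of the $y_i^k$ and (4) holds.

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $\eta\le1/(2L\sqrt M)$. Then Algorithm 1 satisfies
$$\mathbf Ef(x^{T+1})-f^\star\le\frac{4R^2}{\eta MK^2}+\frac{K\eta\sigma^2}n+\left(\frac{3K}M+2\right)Lr^2.\tag{7}$$
In particular, for $K=M$ and $\eta=\min\{1/(2LT^{1/4}),\,2R\sqrt n/(\sigma T)\}$,
$$\mathbf Ef(x^{T+1})-f^\star\le\frac{8LR^2}{T^{5/4}}+\frac{4\sigma R}{\sqrt{nT}}+\frac{5L\gamma^2\epsilon^2}n .\tag{8}$$

*Proof.* See Appendix D. ∎

The last term of (8) does not grow with $T$ and is within a constant factor of the floor in §II-C. The middle term is the usual statistical error. With exact gradients, the floor is reached after $O((R/r)^{8/5})$ rounds, compared with $\Omega(R^2/r^2)$ in Theorem 1.

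The exponent arises as follows. An epoch acts as one gradient step of length $\eta M$, and momentum multiplies the error of an epoch by $K$. A standard stochastic analysis bounds that error by a multiple of $(\eta L)Lr^2$. This forces $\eta L\lesssim1/K$ and gives the rate $1/T$. We show that the error is only of order
$$\big((\eta L)^2+1/M\big)Lr^2 .$$
We may therefore take $M=K$ and $\eta L\asymp K^{-1/2}$, which gives $T^{-5/4}$.

**Theorem 4.** Let Assumptions 1 and 2 hold.

a) (convex problems) For every $\alpha\ge Lr^2$, Algorithm 1 can be tuned so that $\mathbf Ef(x^{T+1})-f^\star\le18\alpha$ with
$$T=O\left(1+\sqrt{\frac{LR^2}\alpha}+\Big(\frac{LR^2}\alpha\Big)^{4/5}\Big(\frac{Lr^2}\alpha\Big)^{3/5}+\frac{\sigma^2R^2}{n\alpha^2}\right).$$

b) (strongly convex problems) Let $f$ be $\mu$-strongly convex and let $\sigma=0$. Run Algorithm 1 $J$ times with $K=M=\lceil(32\kappa)^{2/5}\rceil$ and $\eta=1/(2L\sqrt M)$. Start each run at the previous output, with the memories $e_i$ reset to zero. This takes $O(\kappa^{4/5}J)$ rounds, and the final output $\hat x$ satisfies
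$$\mathbf Ef(\hat x)-f^\star\le2^{-J}\big(f(x^0)-f^\star\big)+10Lr^2 .$$

*Proof.* See Appendix E. ∎

In part a), the terms without $r$ are those of the optimal uncompressed method [11]. The corresponding compression term obtained from (5) is $(LR^2/\alpha)(Lr^2/\alpha)$.

### C. Algorithm Complexity and Scope

Each worker stores a constant number of vectors and performs $O(d)$ operations per round, apart from its gradient evaluation. It sends one message per round, and the master's update (1) is unchanged.

We count rounds at a fixed resolution, and the rounding quantizer has unbounded range, as in [1]. Halving $r$ costs about one more bit per coordinate. The results therefore describe what a given precision permits, and they do not imply a polynomial saving in transmitted bits.

The proofs use only (4) and Assumptions 1 and 2. They apply equally when a gradient is measured at a point disturbed by unobserved isotropic Gaussian noise, which is the case $\zeta'=0$.

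## V. Conclusion

We have shown that error compensation can outpace gradient descent on all smooth convex problems while keeping its accuracy floor. With general bounded-error compressors this is impossible in high dimension, whatever local curvature information is available. With dithered rounding it requires no Hessians and works for any number of heterogeneous workers.

We have not determined the optimal rate. The best exponent of $T$ compatible with the floor $O(Lr^2)$ lies between our $5/4$ and the value $2$ for exact gradients [22]. It is also open whether Hessians improve this exponent once the errors are dithered.

## Appendix A. Useful Lemmas

The first lemma collects standard facts [25, Ch. 4].

**Lemma 1.**

a) Every $X$ in $\mathbb R^d$ satisfies $\mathbf E\|X-\mathbf EX\|^2\le d\,C_P(X)$.

b) If $X$ and $Y$ are independent and $\psi$ is $C^1$ with bounded gradient, then
$$\operatorname{Var}\psi(X,Y)\le\mathbf E\big[C_P(X)\|\nabla_x\psi\|^2+C_P(Y)\|\nabla_y\psi\|^2\big].$$
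In particular, $C_P(X+Y)\le C_P(X)+C_P(Y)$.

c) We have $C_P(sZ)=s^2$. The uniform law on a cube of side $\Delta$ has Poincaré constant $\Delta^2/\pi^2$.

The next lemma makes the balance described in §IV-A precise.

**Lemma 2.** Let $\ell_0,\ell_1,\dots$ be fixed convex $L$-smooth functions, and let $\zeta_0,\zeta_1,\dots$ be independent with $C_P(\zeta_t)\le c$. Let $w_0$ be deterministic, $0<\eta<2/L$, and
$$w_{t+1}=w_t-\eta\nabla\ell_t(w_t+\zeta_t).$$
Then $C_P(w_t)\le c_\star:=c\,\eta L/(2-\eta L)$ for all $t$.

*Proof.* The claim holds for $t=0$. Assume it for $t$, and suppose first that $\ell_t$ is $C^2$. Fix a test function $\varphi$, and write $H=\nabla^2\ell_t(w_t+\zeta_t)$ and $v=\nabla\varphi(w_{t+1})$. Since $w_t$ and $\zeta_t$ are independent, Lemma 1b) gives
$$\operatorname{Var}\varphi(w_{t+1})\le\mathbf E\big[c_\star\|(I-\eta H)v\|^2+c\,\|\eta Hv\|^2\big].$$
Each eigenvalue $\lambda\in[0,L]$ of $H$ satisfies $c\,\eta\lambda\le c_\star(2-\eta\lambda)$. Hence
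$$c_\star(1-\eta\lambda)^2+c\,\eta^2\lambda^2=c_\star-\eta\lambda\big[c_\star(2-\eta\lambda)-c\,\eta\lambda\big]\le c_\star .$$
It follows that $\operatorname{Var}\varphi(w_{t+1})\le c_\star\mathbf E\|\nabla\varphi(w_{t+1})\|^2$.

For general $\ell_t$, mollification gives $C^2$, convex, $L$-smooth functions whose gradients converge uniformly to $\nabla\ell_t$. Since $\nabla\varphi$ is bounded and continuous, both sides of the last inequality pass to the limit. ∎

A centered fluctuation with Poincaré constant $c$ can have size $\sqrt{cd}$. Once it is added to a wider Gaussian, its effect on the distribution is much smaller.

**Lemma 3.** Let $u$ be centered and independent of $Z$, with $C_P(u)\le c$. Then
$$W_2(u+sZ,\;sZ)\le\frac{c\sqrt d}{2s}.$$

*Proof.* For $\tau\in[0,1]$, let $X_\tau=\tau u+sZ$ and $b_\tau(x)=\mathbf E[u\mid X_\tau=x]$. For every smooth compactly supported function $\varphi$,
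$$\frac{d}{d\tau}\mathbf E\varphi(X_\tau)=\mathbf E\langle b_\tau(X_\tau),\nabla\varphi(X_\tau)\rangle .$$
Thus the laws of $X_\tau$ form a weakly continuous solution of the continuity equation with velocity $b_\tau$. By [26, Thm. 8.3.1], every such solution satisfies
$$W_2(X_0,X_1)\le\int_0^1\big(\mathbf E\|b_\tau(X_\tau)\|^2\big)^{1/2}d\tau.\tag{9}$$

Let $\Phi$ be a smooth compactly supported vector field, and put $\Psi(a)=\mathbf E\,\Phi(\tau a+sZ)$. Gaussian integration by parts gives the Jacobian
$$D\Psi(a)=\frac\tau s\,\mathbf E\big[\Phi(\tau a+sZ)Z^T\big].$$
The coordinates of $Z$ are orthonormal in $L^2$. Bessel's inequality, applied to each coordinate of $\Phi$, therefore gives
$$\|D\Psi(a)\|_F^2\le\frac{\tau^2}{s^2}\mathbf E\|\Phi(\tau a+sZ)\|^2 .$$
Now use $\mathbf Eu=0$, the Cauchy–Schwarz inequality, and the Poincaré inequality for each coordinate of $\Psi$:
$$\begin{aligned}
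\mathbf E\langle b_\tau(X_\tau),\Phi(X_\tau)\rangle&=\mathbf E\langle u,\Psi(u)-\mathbf E\Psi(u)\rangle\\
&\le\sqrt{cd}\,\big(c\,\mathbf E\|D\Psi(u)\|_F^2\big)^{1/2}\\
&\le\frac{\tau c\sqrt d}s\big(\mathbf E\|\Phi(X_\tau)\|^2\big)^{1/2}.
\end{aligned}$$
Such fields $\Phi$ are dense in $L^2$ of the law of $X_\tau$. The integrand in (9) is therefore at most $\tau c\sqrt d/s$, and integration proves the claim. ∎

Let $\zeta$ be as in Assumption 2, and define $F(y)=\mathbf Ef(y+\zeta)$. This function is convex and $L$-smooth. Since $\mathbf E\|\zeta\|^2\le2r^2$,
$$F(x^\star)\le f^\star+Lr^2.\tag{10}$$
The last lemma shows that the mean gradient of $F$ at a fluctuating point is an inexact gradient at the mean point. The error is quadratic in the Poincaré constant.

**Lemma 4.** Let $w$ have mean $\bar w$ and satisfy $C_P(w)\le c$. Then, for all $p,q\in\mathbb R^d$,
$$F(p)-F(q)\le\langle\mathbf E\nabla F(w),p-q\rangle+\frac L2\|p-\bar w\|^2+\frac{Lc^2d}{8s^2}.$$

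*Proof.* Let $\hat f(x)=\mathbf Ef(x+\zeta')$, which is convex and $L$-smooth. Let $X=w+sZ$, with $Z$ independent of $w$. Then $F(y)=\mathbf E\hat f(y+sZ)$ and $\mathbf E\nabla F(w)=\mathbf E\nabla\hat f(X)$.

By Lemma 3, we can couple $X$ with a standard Gaussian $Z'$ so that $Y=X-\bar w-sZ'$ satisfies $\mathbf E\|Y\|^2\le c^2d/(4s^2)$. Note that $\mathbf EY=0$. Smoothness and convexity give
$$\begin{aligned}
\hat f(p+sZ')&\le\hat f(X)+\langle\nabla\hat f(X),p+sZ'-X\rangle+\tfrac L2\|p-\bar w-Y\|^2,\\
\hat f(q+sZ')&\ge\hat f(X)+\langle\nabla\hat f(X),q+sZ'-X\rangle .
\end{aligned}$$
Subtract the second inequality from the first and take expectations. ∎

## Appendix B. Proof of Theorem 1

*The instance.* Put
$$N=T+2,\qquad G=\frac{Lr}{48},\qquad B=\frac{4G}\mu=\frac{\kappa r}{12},\qquad S=\frac{G^2}{\mu N}=\frac{\kappa Lr^2}{2304N}.$$
The condition $\kappa\ge48N$ gives $G^2/L\le S/48$ and $B+2r\le\kappa r/8$.

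Draw a uniformly random orthonormal system $(u_j,v_j)_{j=0}^{T+1}$, and define
$$\psi_j(x)=\langle v_j,x\rangle+|\langle u_j,x\rangle|,\qquad h_k(x)=G\max\{3\|x\|-B,\psi_0(x),\dots,\psi_k(x)\}.$$
Each $\psi_j$ is $\sqrt2$-Lipschitz, and each $h_k$ is convex and $3G$-Lipschitz. The Moreau envelope
$$\tilde h_k(x)=\min_z\Big\{h_k(z)+\frac L4\|z-x\|^2\Big\}$$
is convex and $L/2$-smooth, and satisfies $h_k-9G^2/L\le\tilde h_k\le h_k$. The minimum is attained within distance $6G/L=r/8$ of $x$. Set $\phi_k=\tilde h_k+\frac\mu2\|\cdot\|^2$ and $f=\phi_{T+1}$. Then $f$ is $L$-smooth and $\mu$-strongly convex.

Let $\chi_1,\dots,\chi_T$ be independent uniform signs, and let $\chi_0=1$. Take
$$x^0=ru_0,\qquad Q^k(m)=m-\epsilon\chi_{k+1}u_{k+1}.$$
For each fixed orthonormal system, these are independent unbiased $\epsilon$-compressors. With $y^0=0$ and $y^{k+1}=x^k-\gamma m^k$, we have $x^k=y^k+r\chi_ku_k$ for $k\le T$. We also write $y^{T+1}=\hat x$.

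*The optimal value.* At $\bar x=-\frac G{\mu N}\sum_jv_j$, every $\psi_j$ equals $-G/(\mu N)$, and $3\|\bar x\|-B\le-G/\mu$. Hence
$$f^\star\le f(\bar x)\le-S/2.$$
On the other hand, $h_{T+1}(x)\ge G\langle\frac1N\sum_jv_j,x\rangle$, so $f^\star\ge-S/2-9G^2/L\ge-S$.

Since $f(x^0)\le Gr+\mu r^2/2\le2S$, the initial error is at most $3S\le2^{-9}\kappa Lr^2/N$. Since $f(0)\le0$, strong convexity gives $\|x^\star\|^2\le2S/\mu$. Therefore
$$\|x^0-x^\star\|\le r+\frac{\sqrt2\,\kappa r}{48\sqrt N}\le\frac{\kappa r}{16\sqrt N}.$$

*What the scheme sees.* Consider an auxiliary run in which the scheme is shown $\phi_k$ instead of $f$ around $x^k$. In this run, $y^k$ depends on the orthonormal system only through the vectors with indices below $k$. Let $\mathcal E$ be the event that, for all $0\le k\le j\le T+1$,
$$\|y^k\|>B+2r\qquad\text{or}\qquad|\langle u_j,y^k\rangle|,\ |\langle v_j,y^k\rangle|\le r/24 .$$
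Condition on the signs, the scheme's randomness, and the vectors with indices below $k$. Each remaining vector is then uniform on the unit sphere of a subspace of dimension at least $d-2N$. Chebyshev's inequality and a union bound give
$$\Pr(\mathcal E^c)\le2N^2\,\frac{24^2(B+2r)^2}{r^2(d-2N)}\le\frac{18N^2\kappa^2}{d-2N}\le\frac12 .$$

Assume that $\mathcal E$ holds, and let $k\le T$ and $\|x-x^k\|\le r/4$. If $\|y^k\|>B+2r$, then $\|x\|\ge B$, so $3\|x\|-B$ dominates every $\psi_j(x)$. Otherwise, for all $j>k$,
$$\psi_k(x)\ge\Big(\frac{11}{12}-\frac{\sqrt2}4\Big)r>\Big(\frac1{12}+\frac{\sqrt2}4\Big)r\ge\psi_j(x).$$
In both cases $h_k(x)=h_{T+1}(x)$. Thus $\phi_k=f$ on the ball of radius $r/8$ around $x^k$. By induction on $k$, the true run coincides with the auxiliary run on $\mathcal E$.

*The final error.* On $\mathcal E$, we have $h_{T+1}(\hat x)\ge-Gr/24=-2G^2/L$. Hence
$$f(\hat x)-f^\star\ge S/2-11G^2/L\ge S/4 .$$
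The expected error is therefore at least $S/8\ge2^{-15}\kappa Lr^2/N$. By averaging, the same bound holds for some fixed orthonormal system. ∎

## Appendix C. Proof of Theorem 2

Lemma 2 gives $C_P(y^k)\le c\gamma L/(2-\gamma L)$. Since $y^k$ and $\zeta^k$ are independent, Lemma 1b) gives $C_P(x^k)\le2c/(2-\gamma L)$. The bound follows from Lemma 1a). For dithered error compensation we may take $c=2s^2$.

For sharpness, let $f(x)=L\|x\|^2/2$ and $\zeta^k\sim N(0,cI)$. Then $y^{k+1}=(1-\gamma L)y^k-\gamma L\zeta^k$. The variance of each coordinate of $y^k$ tends to $c\gamma L/(2-\gamma L)$, so the bound is attained as $k\to\infty$. ∎

## Appendix D. Proof of Theorem 3

Let $\mathcal F_j$ be generated by the samples $\xi^k$ and the perturbations $\zeta^k$ with $k\le jM$. Within epoch $j$, write $\xi_t$ and $\zeta_t$ for those of round $jM+t+1$.

A bar over a quantity computed in epoch $j$ denotes its conditional expectation given $\mathcal F_j$ and $\xi_0,\dots,\xi_{M-1}$. It therefore averages only over the perturbations of that epoch. In particular, $\bar p_{j+1}$ is $\mathcal F_{j+1}$-measurable. We set $\bar p_0=p_0$ and
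$$h=w_0-w_M,\qquad V=2\eta Lr^2,\qquad\delta=\tfrac12\eta^2L^3r^2 .$$
By Assumptions 1 and 2, all the vectors below have finite second moments.

### A. Fluctuations within an Epoch

Given $\mathcal F_j$ and the samples of the epoch, step 2 of Algorithm 1 has the form of Lemma 2 with $c=2s^2$. Since $\eta L\le1/2$, the conditional law of each $w_t$ satisfies
$$C_P(w_t)\le2\eta Ls^2.\tag{11}$$
Lemma 1a) and the convexity of the squared norm give
$$\mathbf E\|h-\bar h\|^2\le V,\qquad\mathbf E\|p_{j+1}-\bar p_{j+1}\|^2\le V.\tag{12}$$

### B. Progress of the Mean

Since $\zeta_t$ is conditionally independent of $w_t$, we can write $\bar w_{t+1}=\bar w_t-\eta(G_t+\nu_t)$, where
$$G_t=\overline{\nabla F(w_t)},\qquad\nu_t=\overline{g(w_t+\zeta_t;\xi_t)-\nabla f(w_t+\zeta_t)}.$$
The conditional law of $w_t+\zeta_t$ depends only on $\mathcal F_j$ and $\xi_0,\dots,\xi_{t-1}$. Given these, Assumption 1, Fubini's theorem and Jensen's inequality show that $\nu_t$ has mean zero and second moment at most $\sigma^2/n$.

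Let $q$ be $\mathcal F_j$-measurable, and put $\Delta_t=\bar w_{t+1}-\bar w_t$. Apply Lemma 4 to the conditional law of $w_t$, with $p=\bar w_{t+1}$. By (11), its error term is at most $\delta$. Therefore
$$\begin{aligned}
F(\bar w_{t+1})-F(q)&\le\langle G_t,\bar w_{t+1}-q\rangle+\frac L2\|\Delta_t\|^2+\delta\\
&=\frac{\|\bar w_t-q\|^2-\|\bar w_{t+1}-q\|^2}{2\eta}-\Big(\frac1{2\eta}-\frac L2\Big)\|\Delta_t\|^2\\
&\qquad-\langle\nu_t,\Delta_t\rangle-\langle\nu_t,\bar w_t-q\rangle+\delta .
\end{aligned}$$
Since $\frac1{2\eta}-\frac L2\ge\frac1{4\eta}$, the two terms containing $\Delta_t$ sum to at most $\eta\|\nu_t\|^2$. The term $\langle\nu_t,\bar w_t-q\rangle$ has mean zero. Summing over $t$ and using the convexity of $F$, we obtain
$$\eta M\,\mathbf E\big[F(\bar p_{j+1})-F(q)\big]\le\mathbf E\Big[\langle\bar h,w_0-q\rangle-\frac12\|\bar h\|^2\Big]+\eta M\Big(\delta+\frac{\eta\sigma^2}n\Big).\tag{13}$$

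### C. Momentum across Epochs

Let $D_j=\mathbf EF(\bar p_j)-F(x^\star)$, and choose $q=(1-\theta_j)\bar p_j+\theta_jx^\star$. Then
$$w_0-q=\theta_j(z_j-x^\star)+(1-\theta_j)(p_j-\bar p_j),$$
and Young's inequality gives
$$(1-\theta_j)\langle\bar h,p_j-\bar p_j\rangle\le\tfrac14\|\bar h\|^2+\|p_j-\bar p_j\|^2 .$$
Combining these relations with (12), (13) and the convexity of $F$ yields
$$\begin{aligned}
\eta M\big(D_{j+1}-(1-\theta_j)D_j\big)&\le\theta_j\mathbf E\langle\bar h,z_j-x^\star\rangle-\tfrac14\mathbf E\|\bar h\|^2\\
&\qquad+V+\eta M\Big(\delta+\frac{\eta\sigma^2}n\Big).
\end{aligned}\tag{14}$$
The update of $z_j$, together with (12), gives
$$\begin{aligned}
2\mathbf E\|z_{j+1}-x^\star\|^2&\le2\mathbf E\|z_j-x^\star\|^2-(j+1)\mathbf E\langle\bar h,z_j-x^\star\rangle\\
&\qquad+\frac{(j+1)^2}8\big(\mathbf E\|\bar h\|^2+V\big).
\end{aligned}\tag{15}$$

Let $A_j=j(j+1)/2$. These weights satisfy
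$$A_{j+1}(1-\theta_j)=A_j,\qquad A_{j+1}\theta_j=j+1,\qquad(j+1)^2/8\le A_{j+1}/4 .$$
Multiply (14) by $A_{j+1}$ and add (15). The inner products cancel, and the coefficient of $\mathbf E\|\bar h\|^2$ is nonpositive. With $P_j=\eta MA_jD_j+2\mathbf E\|z_j-x^\star\|^2$, we get
$$P_{j+1}\le P_j+A_{j+1}\Big[\frac54V+\eta M\Big(\delta+\frac{\eta\sigma^2}n\Big)\Big].$$
Now $P_0\le2R^2$, $\sum_{j=1}^KA_j\le KA_K$ and $A_K\ge K^2/2$. Summing over $j$ therefore gives
$$D_K\le\frac{4R^2}{\eta MK^2}+K\Big(\frac{5Lr^2}{2M}+\delta+\frac{\eta\sigma^2}n\Big).\tag{16}$$

### D. The Output

We have $x^{T+1}=p_K+\zeta^{T+1}$, where $\zeta^{T+1}$ is independent of $p_K$. The vector $p_K-\bar p_K$ is conditionally centered. By smoothness and (12),
$$\mathbf Ef(x^{T+1})=\mathbf EF(p_K)\le\mathbf EF(\bar p_K)+\frac{LV}2\le\mathbf EF(\bar p_K)+\frac{Lr^2}2 .$$
The condition $\eta\le1/(2L\sqrt M)$ implies $\delta\le Lr^2/(8M)$. Together with (10) and (16), this proves (7).

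For $K=M=\sqrt T$ and the stated $\eta$, the first term of (7) is at most $8LR^2/T^{5/4}+2\sigma R/\sqrt{nT}$. The second is at most $2\sigma R/\sqrt{nT}$, and the third equals $5Lr^2$. This proves (8). ∎

## Appendix E. Proof of Theorem 4

### A. Proof of Theorem 4-a)

Put $A=LR^2/\alpha$, $B=\sigma^2R^2/(n\alpha^2)$ and $\beta=Lr^2/\alpha\le1$. For each $K$, let $M=\lceil\beta K\rceil$. Choose the smallest $K\ge1$ such that
$$\sqrt M K^2\ge A\qquad\text{and}\qquad MK\ge B,$$
and set $\eta=\min\{1/(2L\sqrt M),\,n\alpha/(K\sigma^2)\}$. The three terms of (7) are then at most $12\alpha$, $\alpha$ and $5\alpha$.

It remains to bound $T=KM$. If $K=1$, then $T=1$. Otherwise, let $K'=K-1$ and $M'=\lceil\beta K'\rceil$, so that $T\le4K'M'$. By minimality, either $K'M'<B$ or $\sqrt{M'}K'^2<A$.

The first case gives $T<4B$. In the second case, if $M'=1$, then $K'M'<\sqrt A$. If instead $M'\ge2$, then $\beta K'\le M'\le2\beta K'$. Hence $\beta^{1/2}K'^{5/2}<A$, and
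$$K'M'\le2\beta K'^2\le2A^{4/5}\beta^{3/5}.$$
These cases together give the stated bound. ∎

### B. Proof of Theorem 4-b)

Condition on the starting point $x$ of a run. Strong convexity gives $\|x-x^\star\|^2\le2(f(x)-f^\star)/\mu$. The parameters do not depend on $R$, so (7) applies with $R=\|x-x^\star\|$. The output $x^+$ of the run therefore satisfies
$$\mathbf E[f(x^+)-f^\star\mid x]\le\frac{16\kappa}{K^{5/2}}\big(f(x)-f^\star\big)+5Lr^2\le\frac12\big(f(x)-f^\star\big)+5Lr^2 .$$
Iterating this inequality $J$ times proves the error bound. Each run takes $K^2+1=O(\kappa^{4/5})$ rounds. ∎
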